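\documentclass{llncs}
\usepackage{times,amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{Breaking Row and Column Symmetry in Subexponential Time
with a Simple Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Finding the smallest 0/1 matrix up to row and column symmetry is NP-hard for
the lexicographical, Gray code and Snake-Lex orderings. Narodytska and Walsh
conjectured that it remains intractable for other \emph{simple} orderings,
those in which assignments and their positions can be computed from each other
in polynomial time. We show that the choice of ordering can greatly reduce the
worst case complexity. We give a simple ordering, based on a dynamic variable
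ordering, under which the smallest symmetry of an $n$ by $m$ 0/1 matrix can be
found in $2^{O(\sqrt N\log^3N)}$ time, where $N=n+m$. Assuming the Exponential
Time Hypothesis, none of the three earlier orderings permits $2^{o(N)}$ time.
We also prove that some simple ordering permits polynomial time if and only if
graphs have a polynomial time canonical form. If computing positions may take
quasipolynomial time, the smallest matrix can be found in quasipolynomial time
too. Whether the problem is NP-hard for every simple ordering remains open.
\end{abstract}

\section{Introduction}

Many constraint models contain a matrix of decision variables whose rows and
columns are interchangeable \cite{flener}. We can remove this symmetry by
choosing a total ordering on assignments and keeping only the smallest member
of each symmetry class. We call this member the \emph{leader}. With the usual
lexicographical ordering, finding the leader is NP-hard \cite{cglr}. It is
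natural to ask if a better ordering would help.

Narodytska and Walsh \cite{nw} gave evidence that it would not. They proved
that every simple ordering has some symmetry group for which recognising
leaders is NP-hard. That group is built from the ordering, so the result says
nothing about row and column symmetry itself. For row and column symmetry, they
proved NP-hardness with the Gray code ordering and with the Snake-Lex ordering
\cite{snake}. They conjectured that other simple orderings are intractable too.

We have two main results, both for $n$ by $m$ 0/1 matrices. Let $N=n+m$. First,
we give a simple ordering whose leaders can be found in
$2^{O(\sqrt N\log^3N)}$ time. It compares matrices lexicographically, but
chooses the next variable from the values seen so far, as a branching heuristic
does. The associated ordering constraint can be propagated in polynomial time.
By comparison, we show that under the Exponential Time Hypothesis (ETH) no
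$2^{o(N)}$ time algorithm finds leaders for the lexicographical, Gray code or
Snake-Lex orderings. Under ETH, therefore, changing the ordering does improve
the worst case.

Second, we identify what the conjecture amounts to. If ``intractable'' means
``not solvable in polynomial time'', the conjecture for all simple orderings is
\emph{equivalent} to graphs having no polynomial time canonical form. If it
means ``NP-hard'', we do not settle it. However, we show that this form fails
when positions may take quasipolynomial time to compute, unless all of NP can be
solved in quasipolynomial time.

Reordering variables is known to help for restricted groups, such as abelian
groups \cite{lr} and groups with bounded composition factors \cite{bl}. Row and
column symmetry is of neither type. Its lexicographical leader can be found by
trying every permutation of the smaller dimension \cite{knw}, which is
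exponential for square matrices. Faster ways to choose a representative come
from graph canonization. Babai and Luks \cite{bl}, using Zemlyachenko's valence
reduction \cite{zkt}, obtained $2^{N^{1/2+o(1)}}$ time, and Babai \cite{b19}
obtained quasipolynomial time. Anders, Brenner and Rattan \cite{abr} used the
latter to give complete symmetry breaking circuits of quasipolynomial size. They
also showed that generating complete row and column symmetry breaking predicates
in polynomial time would put graph isomorphism in coNP.

These algorithms do not give simple orderings. They decide how to continue by
solving isomorphism problems that are not known to be polynomial. A simple
ordering must make all such decisions in polynomial time, and this is the main
difficulty that our first result overcomes.

\section{Background}

A \emph{line} is a row or a column, and these are its two possible
\emph{kinds}. For a matrix $y$ and lines $u$ and $v$ of opposite kinds,
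$y(u,v)=y(v,u)$ is the value in the cell where they cross. For lines of the
same kind, $y(u,v)=0$. A \emph{symmetry} is a permutation $\pi$ of the lines
that preserves kinds. It maps $y$ to the matrix $y^\pi$ with
$y^\pi(u,v)=y(\pi u,\pi v)$, so $(y^\pi)^\tau=y^{\pi\tau}$. The \emph{symmetry
class} of $y$ is the set of all $y^\pi$. A symmetry \emph{fixes} a set if it
fixes each member, and \emph{preserves} it if it maps the set onto itself.

Two lines $u$ and $v$ are \emph{alike over} a set of lines $T$ iff they have
the same kind and $y(s,u)=y(s,v)$ for all $s\in T$. This relation partitions
the lines outside $T$ into \emph{blocks over $T$}. We put
$d=\lceil\sqrt N\rceil$, and call a block \emph{small} iff it has at most $d$
lines.

An \emph{ordering} gives a total order on the $n$ by $m$ 0/1 matrices for every
$n$ and $m$. It is \emph{simple} \cite{nw} iff the position of a matrix, and
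the matrix at a given position, can be computed in polynomial time. A
\emph{canonical form} maps all members of a symmetry class (or isomorphism
class of graphs) to one member of that class. Quasipolynomial time means
$2^{(\log N)^{O(1)}}$.

We use three published facts. An isomorphism between two vertex coloured graphs
can be found, or shown not to exist, in quasipolynomial time \cite{b16}. Graphs
have a canonical form computable in quasipolynomial time \cite{b19}. Under ETH,
3-colourability of graphs with $k$ vertices and $e$ edges cannot be decided in
$2^{o(k+e)}$ time \cite{ipz}.

\section{Using Dynamic Orderings}

A \emph{reading rule} is a deterministic algorithm which, given $n$, $m$ and
the values of the cells read so far, names an unread cell. Running it on a
matrix $y$ gives a word $w(y)$ of $nm$ bits, the values in the order that they
were read. We put $y\preceq z$ iff $w(y)\leq_{\rm lex}w(z)$. The leader of a
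class is then the first of its members met by a depth first search which
branches with the rule and tries 0 before 1. Dynamic lexicographical
constraints use the same alignment with search \cite{puget}.

\begin{prop}\label{p:simple}
If a reading rule runs in polynomial time, its ordering is simple. Moreover,
domain consistency on $X\preceq Y$ can be enforced in polynomial time, where
$X$ and $Y$ are matrices of distinct variables.
\end{prop}
\myproof
Given any word, we recover the unique matrix with that word by running the rule
and supplying the bits as answers. Hence $w(y)$, read in binary, is the position
of $y$. Given domains, we find the smallest (largest) matrix within them by
always answering with the smallest (largest) available value. A value of a
variable in $X$ has support iff the smallest matrix for $X$ using that value is
no larger than the largest matrix for $Y$. The test for $Y$ is analogous.
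\myqed

\section{An Ordering for Matrix Symmetry}

We want a rule for which the part of the matrix read so far can always be
located by naming only a few lines. We call such a set of lines a \emph{key}.
Our rule reads lines in small blocks for as long as any exist. This follows
Zemlyachenko's idea \cite{zkt}, and resembles the closure used by Neuen
\cite{neuen}. There may be very many blocks, so we must take them in a suitable
order. Babai and Luks \cite{bl} and Miller \cite{miller} obtain such orders from
generators of a group. We have to find one without knowing the group.

A \emph{layering} is a sequence of disjoint sets of lines
$S_0,L_1,\ldots,L_j$, all of whose cells have been read, such that for each $i$
at most $d$ lines of $L_i$ are pairwise alike over
$S_0\cup L_1\cup\dots\cup L_{i-1}$. Let $S$ be the union of all these sets. The
\emph{group} $\Gamma$ of the layering consists of the symmetries $\gamma$ that
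fix $S_0$, preserve each $L_i$, and satisfy $y(\gamma s,\gamma u)=y(s,u)$ for
all $s\in S$ and all lines $u$. It depends only on cells that have been read,
and it permutes the blocks over $S$. We never compute it.

\begin{lem}\label{l:split}
Given a layering and a set $\U$ of $M\geq2$ blocks over $S$, we can find in
polynomial time a subset $\U'\subset\U$ with $M/3\leq|\U'|\leq2M/3$, and a set
$K$ of $O(\sqrt N\log N)$ lines, such that every $\gamma\in\Gamma$ which fixes
$K$ and preserves $\U$ also preserves $\U'$.
\end{lem}
\myproof
If $M\leq3$, take one block for $\U'$ and one of its lines for $K$. Otherwise,
call a subset of $\U$ \emph{light} iff it has fewer than $M/3$ blocks.
Singletons are light. We will output a set that is not light but is the union
of two light sets. Such a set has the required size.

We arrange elements in levels. Level 0 contains the lines of $S_0$ and a dummy
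element $\rho$. Level $i$ is $L_i$ for $1\leq i\leq j$. Level $j+1$ contains the
blocks in $\U$. Each element acts as a test on the elements of higher levels.
An element $w$ passes a line $s$ iff $y(s,w)=1$, and passes $\rho$ iff it is a
row. A block behaves like any of its lines. At most $d$ elements of a positive
level agree on all the tests from lower levels.

Each element $w$ has a \emph{load} $\sigma(w)\subseteq\U$. The load $\sigma(Y)$
of a set of elements is the union of their loads. Initially $\sigma(C)=\{C\}$
for $C\in\U$, all other loads are empty, and $K$ is empty. Until we stop, we
maintain two conditions: each element has a light load, and the union of the
loads of the remaining elements is not light.

We eliminate levels $j+1,j,\ldots,1$ in turn. Let $Y$ be the current level. If
$|Y|\leq d$, we go directly to step 3.
\begin{enumerate}
\item While some lower test $s$ splits $Y$ into two parts, neither of which has
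a light load, put $s$ into $K$. Keep a part of at most half the size as $Y$, and
discard the other part.
\item Every lower test $s$ now has a part $Y_s\subseteq Y$ with a light load. If
both parts qualify, let $Y_s$ be the part that passes. Add $\sigma(Y_s)$ to
$\sigma(s)$ for all $s$. If some $\sigma(s)$ is no longer light, put one such
$s$ into $K$, output its load and stop. Otherwise, remove all the $Y_s$ from
$Y$. The elements left agree on every lower test, so $|Y|\leq d$.
\item Add the loads of the elements of $Y$ to $\sigma(\rho)$ one at a time. As
soon as $\sigma(\rho)$ is not light, put all of $Y$ into $K$, output
$\sigma(\rho)$ and stop. If this does not happen, discard $Y$.
\end{enumerate}
Putting a block into $K$ means adding one of its lines, and putting in $\rho$
adds nothing. Step 1 keeps a part whose load is not light, and steps 2 and 3
only transfer loads. Both conditions are therefore maintained. If we reach
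level 0, we add the loads of the lines of $S_0$ to $\sigma(\rho)$ one at a time.
By the second condition it ceases to be light, and we then output it.

At most $N/d$ positive levels have more than $d$ elements. Step 1 adds at most
$\log_2N$ lines on each of them. We add at most $d$ further lines when we stop.
Hence $|K|=O(\sqrt N\log N)$.

Suppose $\gamma\in\Gamma$ fixes $K$ and preserves $\U$. It fixes level 0,
preserves every level, and respects the outcomes of tests. By induction, before
each step we have $\gamma Y=Y$, and $\sigma(\gamma w)=\gamma\sigma(w)$ for all
remaining $w$. Indeed, step 1 uses only tests fixed by $\gamma$, step 2 has
$Y_{\gamma s}=\gamma Y_s$, and a completed step 3 adds the preserved set
$\sigma(Y)$ to $\sigma(\rho)$. The output is a union of loads of elements fixed
by $\gamma$, so $\gamma$ preserves it.
\myqed

\begin{lem}\label{l:list}
Given a layering, we can list the blocks over $S$ in polynomial time, together
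with a set $K_C$ of $O(\sqrt N\log^2N)$ lines for each block $C$, such that
every $\gamma\in\Gamma$ which fixes $K_C$ preserves $C$ and preserves the union
of the blocks listed before $C$.
\end{lem}
\myproof
Split the set of all blocks with Lemma~\ref{l:split}, and list the two parts
recursively. The recursion tree has depth $O(\log N)$. Let $K_C$ be the union
of the keys on the path from the root to $C$. By induction down this path,
$\gamma$ preserves every set on it and the sibling of each such set. The blocks
before $C$ form a union of these siblings.
\myqed

We can now give the rule. It maintains a set $S$ of finished lines, initially
empty. It repeats the following \emph{phase}, halting as soon as every cell has
been read.
\begin{enumerate}
\item Put $S_0=S$. The first layer $L_1$ contains just the first line $r$
outside $S$.
\item Take the lines $v$ of the current layer in order. For each $v$, list the
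blocks over $S$ by Lemma~\ref{l:list}. The layering used consists of $S_0$, the
finished layers of this phase, and the finished part of the current layer. For
each listed block $C$ of the opposite kind to $v$, read the cells $(v,u)$ with
$u\in C$, by increasing index. Then add $v$ to $S$.
\item When the layer is finished, list the blocks over $S$ by
Lemma~\ref{l:list}, using $S_0$ and the finished layers. If none is small, the
phase ends. Otherwise the next layer contains the lines of all the small blocks,
block by block in the listed order and by increasing index within a block.
Return to 2.
\end{enumerate}
Each layer is a single line or a union of small blocks, so the sequences used
are layerings. The rule consults only cells already read, and runs in polynomial
time. We call its ordering the \emph{layered ordering}. It is simple by
Proposition~\ref{p:simple}.

\section{Finding the Smallest Matrix}

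A run may have many phases, and a key cannot name the first line of each. The
next lemma shows that it need not. When few blocks remain, a few lines determine
everything read so far, up to a symmetry that leaves the whole matrix unchanged.
The proof closes the paths of a partial bijection into cycles, a standard device
in bijective combinatorics (see e.g.\ \cite{gm}).

\begin{lem}\label{l:cancel}
Let $S$ be a set of lines of a matrix $y$. Let $W$ contain exactly one line from
each block over $S$, and let $Z\subseteq S$ be such that no two lines of $W$ are
alike over $Z$. Suppose a symmetry $\pi$ fixes $Z\cup W$ and satisfies
\begin{equation}\label{e:h}
y(\pi s,\pi u)=y(s,u)\qquad\mbox{for all $s\in S$ and all lines $u$.}
\end{equation}
Then there is a symmetry $\alpha$ with $y^\alpha=y$ which agrees with $\pi$ on
$S$ and fixes every line that $\pi$ fixes.
\end{lem}
\myproof
Put $S'=\pi S$. By (\ref{e:h}), all the lines on a cycle of $\pi$ are alike over
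$Z$. If the cycle through $u$ is not contained in $S$, let $\bar u$ be the unique
line of $W$ to which they are alike over $Z$. We have
\begin{align}
y(s,u)&=y(s,\bar u) &&\mbox{for } s\in S,\ u\notin S,\label{e:1}\\
y(\pi s,w)&=y(s,w) &&\mbox{for } s\in S,\ w\in W,\label{e:2}\\
y(s',u)&=y(s',\bar u) &&\mbox{for } s'\in S',\ u\notin S'.\label{e:3}
\end{align}
The first holds as $u$ and $\bar u$ lie in the same block, and the second as
$\pi$ fixes $W$. For the third,
$y(\pi s,u)=y(s,\pi^{-1}u)=y(s,\bar u)=y(\pi s,\bar u)$.

Define $\alpha=\pi$ on $S$. For $u\notin S$, put $\alpha u=\pi^{-i}u$ for the
least $i\geq0$ with $\pi^{-i}u\notin S'$. The lines
$\pi^{-1}u,\ldots,\pi^{-i}u$ lie in $S$, so we recover $u$ from $\alpha u$ by
applying $\pi$ until we are outside $S$. Thus $\alpha$ maps the lines outside
$S$ bijectively onto the lines outside $S'$. It keeps each line on its cycle.
Hence it is a symmetry, and it fixes every line that $\pi$ fixes.

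We check that $y(\alpha a,\alpha b)=y(a,b)$. If $a,b\in S$, this is (\ref{e:h}).
If $a\in S$ and $b\notin S$, then (\ref{e:3}), (\ref{e:2}) and (\ref{e:1}) give
$y(\alpha a,\alpha b)=y(\pi a,\bar b)=y(a,\bar b)=y(a,b)$.

Finally, suppose $a,b\notin S$. Write $a_k=\pi^k\alpha a$ and
$b_k=\pi^k\alpha b$. Let $a=a_i$ and $b=b_j$, where $a_k\in S$ for $k<i$ and
$b_k\in S$ for $k<j$. We may assume $i\leq j$. Applying (\ref{e:h}) $i$ times
gives
\[ y(\alpha a,\alpha b)=y(a_i,b_i),\qquad y(a,b)=y(a_0,b_{j-i}). \]
If $i=j$, we are done. Otherwise $b_i\in S$ and $a_i\notin S$, so the first
value is $y(\bar a,b_i)$ by (\ref{e:1}). Also $b_{j-i}\in S'$ and
$a_0\notin S'$, so the second is $y(\bar a,b_{j-i})$ by (\ref{e:3}). These are
equal, since by (\ref{e:2}) the value $y(\bar a,b_k)$ is the same for all
$0\leq k\leq j$.
\myqed

We divide a run into \emph{steps}. A step reads the cells between one line $v$
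and one block $C$. Let $P_t$ be the partial matrix known after step $t$. Let $S$
be the set of lines finished before $v$, and let $U$ be the union of the blocks
read against $v$ up to and including $C$. Then $P_t$ consists of the cells on
the lines of $S$, and the cells between $v$ and $U$. Let $H_t$ be the group of
symmetries that fix $v$ and preserve $S$, $U$ and the values in $P_t$. We take
$P_0$ to be empty and $H_0$ to contain all symmetries.

\begin{lem}\label{l:key}
From $P_{t-1}$ we can compute in polynomial time a set $K_t$ of
$O(\sqrt N\log^2N)$ lines, containing $v$ and a line of $C$, with the following
property. If $y$ and $y^\pi$ both extend $P_t$, and $\pi$ fixes $K_t$, then
$y^\pi=y^h$ for some $h\in H_t$.
\end{lem}
\myproof
Suppose the current phase began with $S_0$ and $r$, and that $v$ is in layer
$L_j$. Either $S_0$ is empty or no block over $S_0$ is small. There are thus
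$q\leq\max(2,\sqrt N)$ blocks over $S_0$. Choose $W$ with one line from each. We
find a set $Z\subseteq S_0$ as in Lemma~\ref{l:cancel} by repeatedly adding a
line which separates two lines of $W$ that are still alike. This gives $|Z|<q$.

The key $K_t$ contains $Z$, $W$, $r$, one line of $C$, and the set $K_C$ from
the list used for $v$. If $j>1$, it also contains the small block $B$ with which
$v$ entered its layer, and the set $K_B$ from the list that formed that layer.

Since $y$ and $y^\pi$ both extend $P_t$, we have $y(\pi a,\pi b)=y(a,b)$ for
every cell $(a,b)$ of $P_t$. Lemma~\ref{l:cancel} therefore applies to $S_0$.
Put $h=\alpha^{-1}\pi$. Then $y^h=y^\pi$, and $h$ fixes both $S_0$ and $K_t$. We
also have $y(ha,hb)=y(a,b)$ on $P_t$.

If $h$ preserves a set of finished lines, it permutes the blocks over that set,
and so preserves the union of the small ones. As $h$ fixes $S_0$ and $r$, it
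follows by induction that $h$ preserves $L_1,\ldots,L_j$. Let $L'$ be the set of
lines before $v$ in $L_j$. If $j=1$, it is empty. If $j>1$, then $h$ belongs to
the group of the layering $S_0,L_1,\ldots,L_{j-1}$ and fixes $K_B$ and $B$, so
it preserves $L'$ by Lemma~\ref{l:list}. In both cases $h$ fixes $v$ and belongs
to the group of $S_0,L_1,\ldots,L_{j-1},L'$. Since it fixes $K_C$,
Lemma~\ref{l:list} shows that it preserves $U$. Hence $h\in H_t$.
\myqed

We can now prove the first of our two main results.

\begin{prop}\label{p:main}
The layered ordering is simple, and its leader for a given $n$ by $m$ 0/1 matrix
can be found in $2^{O(\sqrt N\log^3N)}$ time, where $N=n+m$.
\end{prop}
\myproof
Let $x$ be the input. We construct the partial matrices $P_0,P_1,\ldots$ of the
run on its leader. Let $\mathcal M_t$ be the set of matrices in the symmetry
class of $x$ that extend $P_t$. We maintain a list $\mathcal L_t$ of symmetries
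such that
\[ \mathcal M_t=\{x^{gh}\mid g\in\mathcal L_t,\ h\in H_t\}. \]
The list $\mathcal L_0$ contains just the identity.

From $P_{t-1}$ we compute the next line $v$, the next block $C$, and the key
$K_t$, which we write as a tuple. Permuting $C$ leaves $P_{t-1}$ unchanged. The
leader therefore has its zeros first in the cells between $v$ and $C$, and has
as many zeros there as any member of $\mathcal M_{t-1}$.

For every tuple $\kappa$ of $|K_t|$ lines, we find some $h_\kappa\in H_{t-1}$
with $h_\kappa(K_t)=\kappa$, if one exists. This is an isomorphism problem on
coloured graphs with one vertex for each line and each cell of $P_{t-1}$.

Consider any $h\in H_{t-1}$, and put $\kappa=h(K_t)$. The group $H_{t-1}$
preserves the set of lines finished before $v$ and permutes the blocks over it.
Since $h$ and $h_\kappa$ agree on $v$ and on a line of $C$, we have
$hC=h_\kappa C$. So, for each $g\in\mathcal L_{t-1}$, the matrices $x^{gh}$ and
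$x^{gh_\kappa}$ have the same number of zeros between $v$ and $C$. Maximising
this number over all $g$ and $\kappa$ determines $P_t$.

These two matrices also agree in the cells $(v,u)$ with $u\in C\cap K_t$. Hence,
if $x^{gh}$ extends $P_t$, there is a permutation $\tau$ of $C\setminus K_t$
such that $x^{gh_\kappa\tau}$ extends $P_t$. For each $g$ and $\kappa$, we find
such a $\tau$ by counting zeros, whenever one exists. From the resulting
symmetries $gh_\kappa\tau$ we keep one for each image of $K_t$. This is the list
$\mathcal L_t$.

Every member of $\mathcal M_t$ has the form $x^{gh}$ with $g\in\mathcal L_{t-1}$
and $h\in H_{t-1}$. By construction, some $g'\in\mathcal L_t$ agrees with $gh$
on $K_t$. Lemma~\ref{l:key}, with $y=x^{g'}$ and $\pi=g'^{-1}gh$, gives
$x^{gh}=x^{g'h'}$ for some $h'\in H_t$. Conversely, every such $x^{g'h'}$
extends $P_t$. So $\mathcal L_t$ has the required property.

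After at most $nm$ steps, $P_t$ is the leader. Each list, and each set of tuples
$\kappa$, has size $N^{O(\sqrt N\log^2N)}$. Each isomorphism problem takes
quasipolynomial time \cite{b16}. The bound follows.
\myqed

The same bound holds for checking the sound and complete constraint that a
matrix is its own leader.

\section{Comparison with Earlier Orderings}

NP-hardness alone does not exclude a similar bound for the lexicographical
ordering, because a reduction may square the size of the problem. We therefore
give a reduction of linear size.

\begin{prop}\label{p:eth}
Under ETH, the leader up to row and column symmetry cannot be found in
$2^{o(N)}$ time for the row-wise lexicographical, Gray code or Snake-Lex
orderings.
\end{prop}
\myproof
Take a graph with vertices $1,\ldots,k$ and $e$ edges, and put $b=k+e$. The
columns consist of 13 guard columns followed by $b$ gadgets. The first $k$
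gadgets $G_1,\ldots,G_k$ have 12 columns each. Each is split into sets
$A_1,A_2,A_3$ of four columns, and has a set $T$ containing one column from each
$A_a$. The other gadgets correspond to the edges, and have three columns
numbered 1, 2 and 3.

There are $b$ header rows. The $j$th has ones exactly in the last $j$ gadgets.
There is also a row $(i,a)$ for each vertex $i$ and colour $a\in\{1,2,3\}$. It
has zeros in the following columns, and ones elsewhere:
\begin{itemize}
\item the set $A_a$ of $G_i$, and the set $T$ of each $G_{i'}$ with $i'<i$;
\item column $a$ of the gadget of each edge $\{i,i'\}$ with $i<i'$;
\item the two columns other than $a$ of the gadget of each edge $\{i',i\}$ with
$i'<i$.
\end{itemize}

In the lexicographical leader, the rows placed so far divide the columns into
consecutive blocks. The next row must be one that gives the smallest string
when sorted within these blocks. After the first $j<b$ headers, header $j+1$ has
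at most 12 ones in the first block, and every other remaining row has more. So
the headers come first and in order. They separate the guard columns and the
gadgets, and put them in the stated order.

Suppose the rows placed next are $(1,a_1),\ldots,(i-1,a_{i-1})$, where
$i\leq k$. An unused row $(i',a)$ with $i'<i$ agrees with $(i,1)$ before
$G_{i'}$. In the first block of $G_{i'}$ it has only ones, whilst $(i,1)$ has a
zero. A row $(i',a)$ with $i'>i$ agrees with $(i,1)$ before $G_i$. This gadget
is still a single block, in which the row has three zeros and $(i,1)$ has four.
Hence the next row is $(i,a_i)$ for some colour $a_i$.

The string it gives does not depend on the colours, except in the gadgets of
edges $\{i',i\}$ with $i'<i$. There it reads 001 if $a_i\neq a_{i'}$, and 100
otherwise. All proper colourings therefore give the same first $b+k$ rows, and
these are smaller than the rows given by any improper colouring. So the graph is
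3-colourable iff the leader reads 001 in all these places. As $N=O(k+e)$, the
claim follows for the lexicographical ordering.

Propositions 4 and 5 of \cite{nw} reduce the lexicographical problem for an $n$
by $m$ matrix to the Snake-Lex problem with $2n+1$ rows and at most $3m+3$
columns, and to the Gray code problem with $n$ rows and $2m$ columns. Both
reductions are linear in $N$.
\myqed

In particular, under ETH, no polynomial time reduction of linear size like
those in \cite{nw} can extend hardness from the lexicographical ordering to all
simple orderings.

\section{Complexity of the Best Simple Ordering}

We next ask how much any simple ordering could achieve. Given a canonical form,
we would like to list its representatives first. However, computing positions
would then involve counting representatives. We avoid this by exchanging each
representative with an earlier matrix. There is room to do so because a matrix
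with sorted columns has a short description.

Call a matrix \emph{tidy} iff its zero rows come first and its columns are in
non-decreasing lexicographical order. We suppose $n\leq m$. Other sizes are
handled by transposing.

\begin{lem}\label{l:swap}
Let $R$ contain exactly one matrix from each symmetry class, and suppose all its
members are tidy. Then there is an ordering whose leaders are exactly the
members of $R$, in which positions and matrices can be computed from each other
in polynomial time with one test of membership in $R$.
\end{lem}
\myproof
There are finitely many sizes with $m\leq8$, and for these we use a table.
Suppose $m\geq9$. The \emph{height} of a matrix is its number of non-zero rows.
It is constant on each symmetry class. Start by ordering matrices by height, and
lexicographically within each height. This ordering is simple, since there are
$\binom ij(2^m-1)^j$ ways to fill $i$ rows so that exactly $j$ are non-zero.

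A tidy matrix of height $r\geq2$ is given by a non-decreasing sequence of $m$
numbers below $2^r$. The number of such sequences is
\[
\prod_{i=0}^{m-1}\frac{2^r+i}{i+1}
\;\leq\;2^{(r-2)m}\binom{m+3}{3}
\;\leq\;2^{(r-1)m-1}
\;\leq\;(2^m-1)^{r-1}.
\]
These inequalities use $2^r+i\leq2^{r-2}(4+i)$, then $m\geq9$, and then
$r\leq m$. We can number the sequences, and recover a sequence from its number,
in polynomial time using binomial coefficients and binary search.

For $z\in R$ of height $r\geq2$, write its number with $r-1$ digits in base
$2^m-1$ and add 1 to each digit. Let $f(z)$ be the matrix whose first $r-1$ rows
are these values in binary, and whose other rows are zero. The map $f$ is
injective, and $f(z)$ has height $r-1$. As its first row is non-zero and its
last row is zero, $f(z)$ is not in $R$. The pairs $\{z,f(z)\}$ are therefore
disjoint. We obtain our ordering by exchanging the positions of the two matrices
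in every pair.

Given a matrix, we can find its partner, if it has one, with one membership
test. If it is tidy, we test the matrix itself. Otherwise we try to decode it as
$f(z)$, and test $z$. This gives the bound on time.

A member of $R$ of height $r\geq2$ now has a position that belonged to height
$r-1$. Every other matrix in its class has a position that belonged to height
$r$ or $r+1$. So the member of $R$ is the leader. A member of $R$ of height at
most 1 is the lexicographically smallest in its class and does not move. The
other matrices in its class can only move later, so it too is the leader.
\myqed

\begin{prop}\label{p:equiv}
There is a simple ordering of 0/1 matrices whose leaders up to row and column
symmetry can be found in polynomial time iff graphs have a canonical form
computable in polynomial time.
\end{prop}
\myproof
Suppose leaders can be found in polynomial time. Given a graph with at least one
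edge, take the leader of its vertex--edge incidence matrix. The graph with this
incidence matrix is a canonical form. Graphs without edges need no work.

Conversely, suppose graphs have a polynomial time canonical form. Given a
matrix, form the bipartite graph on its lines with an edge for each 1. Add a
vertex adjacent to all the rows, and two more vertices that form a triangle with
it. This is the only triangle, so rows and columns can be recognised in any
isomorphic copy. Reading the matrix back from the canonical form of the graph
gives a canonical form for matrices. We make it tidy by moving zero rows to the
top and sorting the columns. Let $R$ be the set of resulting matrices. We can
find the member of $R$ in any class, and hence test membership, in polynomial
time. Lemma~\ref{l:swap} gives the ordering.
\myqed

\begin{prop}\label{p:qp}
There is an ordering of 0/1 matrices for which the position of a matrix, the
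matrix at a position, and the leader up to row and column symmetry can all be
computed in quasipolynomial time.
\end{prop}
\myproof
Use the canonical form of \cite{b19} in the second half of the last proof.
\myqed

This limits how the NP-hardness form of the conjecture could be proved. Suppose
one polynomial time algorithm decided SAT when given, as subroutines, the
position map, its inverse and the leader map of an arbitrary ordering. With the
ordering of Proposition~\ref{p:qp}, it would solve SAT in quasipolynomial time.

\section{Conclusions}

The choice of ordering affects the worst case cost of breaking row and column
symmetry. We gave a simple ordering of 0/1 matrices whose leaders can be found
in $2^{O(\sqrt N\log^3N)}$ time. Under ETH, this is impossible for the
lexicographical, Gray code and Snake-Lex orderings. We then showed that some
simple ordering makes the problem polynomial exactly when graph canonization is
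polynomial.

One gap remains. The layered ordering is simple, but our algorithm for it is
not fast enough to rule out NP-hardness. The ordering of Proposition~\ref{p:qp}
has quasipolynomial time leaders, but is not known to be simple. A simple
ordering with leaders computable in $2^{N^{o(1)}}$ time would refute the
NP-hardness form of the conjecture under ETH.

\begin{thebibliography}{16}
\bibitem{abr} Anders, M., Brenner, S., Rattan, G.: The complexity of symmetry
breaking beyond lex-leader. In: Proc. CP (2024). arXiv:2407.04419
\bibitem{b16} Babai, L.: Graph isomorphism in quasipolynomial time. In: Proc.
STOC (2016) 684--697
\bibitem{b19} Babai, L.: Canonical form for graphs in quasipolynomial time:
preliminary report. In: Proc. STOC (2019) 1237--1246
\bibitem{bl} Babai, L., Luks, E.M.: Canonical labeling of graphs. In: Proc. STOC
(1983) 171--183
\bibitem{cglr} Crawford, J., Ginsberg, M., Luks, E., Roy, A.: Symmetry-breaking
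predicates for search problems. In: Proc. KR (1996)
\bibitem{flener} Flener, P., Frisch, A., Hnich, B., Kiziltan, Z., Miguel, I.,
Pearson, J., Walsh, T.: Breaking row and column symmetries in matrix models.
In: Proc. CP (2002)
\bibitem{gm} Garsia, A.M., Milne, S.C.: A Rogers--Ramanujan bijection.
J. Combinatorial Theory A 31 (1981)
\bibitem{snake} Grayland, A., Miguel, I., Roney-Dougal, C.: Snake lex: an
alternative to double lex. In: Proc. CP (2009)
\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have
strongly exponential complexity? J. Computer and System Sciences 63 (2001)
\bibitem{knw} Katsirelos, G., Narodytska, N., Walsh, T.: On the complexity and
completeness of static constraints for breaking row and column symmetry. In:
Proc. CP (2010). arXiv:1007.0602
\bibitem{lr} Luks, E.M., Roy, A.: The complexity of symmetry-breaking formulas.
Annals of Mathematics and Artificial Intelligence 41 (2004)
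\bibitem{miller} Miller, G.L.: Isomorphism of graphs which are pairwise
$k$-separable. Information and Control 56 (1983)
\bibitem{nw} Narodytska, N., Walsh, T.: Breaking symmetry with different
orderings. In: Proc. CP (2013). arXiv:1306.5053
\bibitem{neuen} Neuen, D.: Hypergraph isomorphism for groups with restricted
composition factors. ACM Transactions on Algorithms 18 (2022)
\bibitem{puget} Puget, J.F.: Dynamic lex constraints. In: Proc. CP (2006)
\bibitem{zkt} Zemlyachenko, V.N., Korneenko, N.M., Tyshkevich, R.I.: Graph
isomorphism problem. J. Soviet Mathematics 29 (1985)
\end{thebibliography}
\end{document}
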